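# Worst-Case Logistic Regression Datasets for Randomized Methods of Any Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang and Squires (2019) built logistic regression datasets on which deterministic first-order methods cannot beat the $1/T^2$ rate of accelerated gradient descent. A single Newton step of suitable length solves those datasets. We show that the rate nevertheless remains optimal for randomized methods that receive exact derivatives up to any finite order $p$, when guarantees depend only on the norms of the data matrix and of the minimizer.

Suppose that such a method makes $T$ queries to the average logistic loss and is not told the sample size $N$. Then there is a finite dataset $A\in\mathbb R^{N\times n}$ on which its error exceeds $\|A\|^2\|x^*\|^2/(6N(4T+5)^2)$ with probability at least $0.9$. The dimension $n$ is polynomial in $p$ and $T$, and $A^\top A/N$ is within one percent of the identity. We obtain no bound on $N$ or on the row norms. If the answers may carry an error $\varepsilon$, then for fixed $p$ a sample size polynomial in $T$ and $1/\varepsilon$ suffices, and the method may know it.

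## 1 Introduction

We first fix notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $x^{(v)}$ is a coordinate of $x$, and $\mathbf e_v$ is a standard basis vector. We write $\delta_z$ for a point mass and $\gamma_t$ for the normal law $\mathcal N(0,tI)$ on $\mathbb R^n$, with $\gamma_0=\delta_0$. For a finite signed measure $\mu$, set
$$
\hat\mu(x):=\int e^{\mathrm i z^\top x}\,d\mu(z),\qquad \|\mu\|_{(j)}:=\int(1+\|z\|)^j\,d|\mu|(z).
$$
These norms satisfy $\|\mu*\mu'\|_{(j)}\le\|\mu\|_{(j)}\|\mu'\|_{(j)}$. The letter $C$ stands for absolute constants, and $C_j$ for constants that depend only on $j$. Their values may change from line to line.

This paper addresses two questions.

- *Can randomization and higher derivatives, used together, improve the worst-case rate of accelerated gradient descent on binary logistic regression?*
- *If not, how can a dataset hide its solution from exact derivatives at random points, given that the loss is real analytic?*

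Let $A\in\mathbb R^{N\times n}$ have rows $a_i^\top$, and let $b\in\{-1,1\}^N$. We minimize the average loss
$$
f_{A,b}(x):=\frac1N\sum_{i=1}^N\ell\big(b^{(i)}a_i^\top x\big),\qquad \ell(t):=2\log(1+e^{-t}).
$$
This is the objective of Ouyang and Squires (2019) divided by $N$. We have $|\ell'|\le2$ and $0<\ell''\le1/2$, and each higher derivative of $\ell$ is bounded.

Fix an order $p\ge2$. For a signed measure $\mu$ with $\|\mu\|_{(p)}<\infty$, define
$$
f_\mu(x):=\int\ell(z^\top x)\,d\mu(z),\qquad \Sigma_\mu:=\int zz^\top d\mu(z),
$$
and let the *exact oracle* be
$$
\mathcal O_\mu(x):=\big(\nabla^jf_\mu(x)\big)_{j=0}^p=\Big(\int\ell^{(j)}(z^\top x)\,z^{\otimes j}\,d\mu(z)\Big)_{j=0}^p .
$$
The oracle is linear in $\mu$. If $\mu$ is the empirical distribution of the vectors $b^{(i)}a_i$, then $f_\mu=f_{A,b}$ and $\Sigma_\mu=A^\top A/N$.

A *randomized $p$th-order method* draws a seed and computes
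$$
x_t=\mathcal I_t\big(\text{seed},\mathcal O_\mu(x_0),\dots,\mathcal O_\mu(x_{t-1})\big),\qquad t=0,\dots,T.
$$
Its output is $x_T$. The rules $\mathcal I_t$ are Borel maps defined on all inputs. They may depend on $n$, $p$ and $T$, but not on $N$ unless we say so. We place no limit on computation or on the location of the queries.

### 1.1 Related Work

The following results are closest to ours.

- For deterministic first-order methods on smooth convex functions, the $1/T^2$ lower bound comes from quadratics (Nemirovski, 1992; Nesterov, 2004). Ouyang and Squires (2019) obtain it from logistic losses. In our normalization their bound is $3\|A\|^2\|x^*\|^2/(32N(4T+3)(8T+5))$, with $n$ and $N$ linear in $T$.
- For randomized first-order methods, lower bounds come from chains with flat regions (Woodworth and Srebro, 2016) and from random quadratics (Braverman et al., 2020).
- For higher-order methods on general convex functions with Lipschitz derivatives, see Arjevani et al. (2019). The randomized case is treated by Agarwal and Hazan (2018), Garg et al. (2021) and Contreras et al. (2024).
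- For logistic regression, second-order methods converge linearly at a rate governed by quantities such as $\|Ax^*\|$ or $\max_i\|a_i\|\,\|x^*\|$ (Carmon et al., 2020; Doikov, 2023). These quantities are large on our datasets. The lower bound of Carmon et al. (2020) is not for a logistic loss.
- For fixed-point problems, Jang and Ryu (2026) show that finitely many derivatives do not help deterministic methods.

The randomized higher-order bounds above use functions that, near a typical query, do not depend on the hidden directions at all. Logistic losses cannot behave in this way, because two of them that agree on an open set agree everywhere. Garg et al. (2021) meet the same obstacle with the softmax function, and they remove it by a modification that destroys analyticity.

### 1.2 Motivation and Main Results

On the datasets of Ouyang and Squires, $x^*$ is a fixed multiple of $(A^\top A)^{-1}A^\top b$. Their difficulty therefore disappears after one Hessian evaluation, or after whitening the features. This leaves open whether the $1/T^2$ barrier belongs to logistic regression or only to first-order access.

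Theorem 3.5 shows that it belongs to logistic regression. For every randomized $p$th-order method there is a finite dataset, in dimension $n\le(pT)^C$, such that
$$
0.99\,I\preceq A^\top A/N\preceq1.01\,I, \tag{1.1}
$$
and with probability at least $0.9$,
$$
f_{A,b}(x_T)-f_{A,b}(x^*)>\frac{\|A\|^2\|x^*\|^2}{6N(4T+5)^2},\qquad \|x_T-x^*\|^2>\frac18\|x^*\|^2 . \tag{1.2}
$$
The constants do not depend on $p$. The first-order method of Kim and Fessler (2016), started at the origin with Lipschitz constant $\|A\|^2/(2N)$, has error at most $\|A\|^2\|x^*\|^2/(2N(T+1)^2)$. The two bounds differ by a factor smaller than $61$.

Theorem 3.5 does not bound $N$. Theorem 3.6 gives datasets of known, polynomial size when the oracle has a small error.

The construction places Nesterov's tridiagonal quadratic on a secret path in a layered graph. Along the path, part of the Gaussian variance of the features is replaced by rare large jumps. The jumps restore the covariance, but they add little to the loss, which grows only linearly. They are designed so that unexplored edges have an exponentially small effect on the oracle. A random perturbation of the distribution, chosen before any query, then hides that effect even from exact arithmetic.

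Several ingredients have earlier sources. We reveal the path step by step as in Woodworth and Srebro (2016) and Garg et al. (2021). Hiding structure by matching moments is standard in statistical query lower bounds (Diakonikolas et al., 2017; Dagan and Feldman, 2020). Distinct characteristic functions that agree on an interval are classical (Feller, 1971, Section XV.2). Covering a small shift by Gaussian noise is the principle of the Gaussian mechanism (Dwork and Roth, 2014).

Section 2 constructs the distributions and proves the lower bound for outputs that lie in a certain cone. Section 3 confines an arbitrary method to that cone and passes to finite datasets.

## 2 Worst-Case Distributions Under a Cone Condition

Fix $T\ge1$ and an integer $s\ge(pT)^{C_0}$, where $C_0$ is a sufficiently large absolute integer. Put
$$
k:=4T+4,\qquad M:=(p+1)T,\qquad \lambda:=\frac1{2(k+1)^2},\qquad R:=4(k+1),
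$$
$$
d:=s^7,\qquad n:=(k+1)d^2,\qquad \beta:=s^{-1/2},\qquad \theta:=s^{-5},\qquad \eta:=s^{-6}.
$$
Finitely many times below, we bound a fixed polynomial in $p$, $T$ and $\log s$ by a fixed positive power of $s$. The choice of $C_0$ justifies all these steps. We also fix an even smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

### 2.1 A Class of Distributions Indexed by Paths

We begin with two jump measures. At low frequencies, exchanging one for the other has exactly the effect of adding a standard normal variable.

**Lemma 2.1.** *There are finite symmetric positive measures $\nu_0,\nu_1$ on $\mathbb R$ such that the functions $\psi_i(y):=\int(1-\cos ry)\,d\nu_i(r)$ satisfy*
$$
\psi_1(y)=\psi_0(y)+y^2/2\qquad\text{for }|y|\le\theta. \tag{2.1}
$$
*Moreover, for every integer $j\ge0$,*
$$
m_0:=\int r^2d\nu_0\le Cs^{-8},\qquad \int|r|\,d\nu_1\le C/s,\qquad \int|r|^j\,d(\nu_0+\nu_1)\le C_js^{5j}.
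$$

*Proof.* Let $\alpha:=s\theta\le1$ and
$$
g(y):=\chi(y/\theta)\Big(\frac{y^2}2-\frac{1-\cos sy}{s^2}\Big).
$$
Then $g(y)=s^2\theta^4g_\alpha(y/\theta)$, where
$$
g_\alpha(y):=\chi(y)\,\alpha^{-4}\big(\cos\alpha y-1+\alpha^2y^2/2\big).
$$
By the power series of the cosine, each derivative of $g_\alpha$ is bounded uniformly in $\alpha\in(0,1]$. Fourier inversion and scaling therefore give an even real Schwartz function $\kappa$ with
$$
g(y)=-\int\cos(ry)\,\kappa(r)\,dr,\qquad \int|r|^j|\kappa(r)|\,dr\le C_js^2\theta^{4-j}=C_js^{5j-18}.
$$
Since $g(0)=0$, we also have $g(y)=\int(1-\cos ry)\kappa(r)\,dr$. Let $\kappa_\pm$ be the positive and negative parts of $\kappa$, and take
$$
\nu_0:=\kappa_-\,dr,\qquad \nu_1:=\kappa_+\,dr+\frac{\delta_s+\delta_{-s}}{2s^2}.
$$
Then $\psi_1(y)-\psi_0(y)=g(y)+(1-\cos sy)/s^2$, which gives (2.1). The moment bounds follow from those for $\kappa$. ∎

Index the coordinates of $\mathbb R^n$ by the vertices $(i,a,a')\in\{0,\dots,k\}\times\{1,\dots,d\}^2$. We call $i$ the layer. Join $(i-1,a,a')$ to $(i,a',a'')$ for all $a,a',a''$ and $1\le i\le k$. We identify the edge between $v$ and $v'$ with the vector $w=(\mathbf e_v+\mathbf e_{v'})/2$, and write $\mathcal W$ for the set of all $kd^3$ edges. Every vertex has degree at most $2d$, so
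$$
\sum_{w\in\mathcal W}ww^\top\preceq dI. \tag{2.2}
$$

A *word* $\omega$ is a sequence of $|\omega|\le k$ letters from $\{1,\dots,d\}$. We write $\omega[i]$ for its prefix of length $i$, and $\omega^-$ for $\omega$ without its last letter. With $\omega_{-1}=\omega_0=1$, a word determines a path with vertices $v_i:=(i,\omega_{i-1},\omega_i)$ and edges $w_i:=(\mathbf e_{v_{i-1}}+\mathbf e_{v_i})/2$. All paths start at the same vertex $v_0$. Define
$$
Q_\omega:=I-\sum_{i=1}^{|\omega|}w_iw_i^\top .
$$
If $|\omega|=k$ and $u_i:=u^{(v_i)}$, then
$$
u^\top Q_\omega u=\frac{u_0^2}2+\frac14\sum_{i=1}^k(u_i-u_{i-1})^2+\frac{u_k^2}2+\sum_{v\text{ off the path}}(u^{(v)})^2. \tag{2.3}
$$
By Cauchy–Schwarz, $u_i^2$ is at most $2+4i$ times the sum of the first two terms. Summing over $i$ gives $\lambda I\preceq Q_\omega\preceq I$. The same bounds then hold for shorter words.

Let $\mu_\omega$ be the law of
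$$
z=\beta\mathbf e_{v_0}+G+\sum_{w\in\mathcal W}\zeta_ww. \tag{2.4}
$$
All the variables here are independent, and $G\sim\mathcal N(0,Q_\omega)$. Each $\zeta_w$ is compound Poisson. Its characteristic function is $e^{-\psi_1}$ if $w$ lies on the path, and $e^{-\psi_0}$ otherwise. Define $\tilde\mu_\omega$ in the same way with $Q_\omega-\lambda I$ in place of $Q_\omega$, so that $\mu_\omega=\gamma_\lambda*\tilde\mu_\omega$.

**Lemma 2.2.** *For every word $\omega$ the following hold.*

1. *The mean of $\mu_\omega$ is $\beta\mathbf e_{v_0}$, and $\|\Sigma_{\mu_\omega}-I\|\le C/s$.*
2. *Both $\|\mu_\omega\|_{(j)}$ and $\|\tilde\mu_\omega\|_{(j)}$ are at most $C_jn^{2j}$.*
3. *If $\omega$ is nonempty and $w$ is its last edge, then $\Delta_\omega:=\tilde\mu_\omega-\tilde\mu_{\omega^-}$ satisfies $\hat\Delta_\omega(u)=0$ whenever $|w^\top u|\le\theta$.*

*Proof.* The $\zeta_w$ are symmetric, which gives the mean. Differentiating (2.1) twice at $0$ gives $\int r^2d\nu_1=1+m_0$. Hence
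$$
\Sigma_{\mu_\omega}=I+m_0\sum_{w\in\mathcal W}ww^\top+\beta^2\mathbf e_{v_0}\mathbf e_{v_0}^\top .
$$
Part 1 now follows from (2.2), because $m_0d\le C/s$.

The $j$th cumulant of $\zeta_w$ is the $j$th moment of its jump measure. By Lemma 2.1, the $L^j$ norm of $\zeta_w$ is therefore at most $C_js^5$. Minkowski's inequality bounds the $L^j$ norm of $1+\|z\|$ by $C_j(\sqrt n+kd^3s^5)\le C_jn^2$. This proves part 2.

Finally, the ratio of the characteristic functions of $\tilde\mu_\omega$ and $\tilde\mu_{\omega^-}$ at $u$ is $\exp(y^2/2-\psi_1(y)+\psi_0(y))$, where $y=w^\top u$. Part 3 follows from (2.1). ∎

### 2.2 Lower Complexity Bound Under the Cone Condition

In this subsection $|\omega|=k$. For a probability measure $\mu$, we compare
$$
F_\mu(u):=\frac{f_\mu(2\beta u)-f_\mu(0)}{2\beta^2}\qquad\text{with}\qquad q_\omega(u):=\frac12u^\top Q_\omega u-u^{(v_0)}.
$$

**Lemma 2.3.** *If $\|u\|\le R$, then $|F_{\mu_\omega}(u)-q_\omega(u)|\le Ck^4s^{-1/2}$.*

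*Proof.* Write $\ell(t)=\ell(0)+h(t)-t$, where $h(t):=2\log\cosh(t/2)$. The function $h$ is even and satisfies
$$
|h'|\le1,\qquad 0\le h''\le1/2,\qquad |h(t)-t^2/4|\le t^4/96 .
$$
Let $x=2\beta u$. Split (2.4) as $z=G+S_0+S_1$, where $S_1$ is the sum of the jumps on the path, and $S_0$ contains the mean and the other jumps. Then
$$
\begin{aligned}
\big|\mathbb Eh(G^\top x)-\tfrac14x^\top Q_\omega x\big|&\le\|x\|^4/32,\\
\big|\mathbb Eh((G+S_0)^\top x)-\mathbb Eh(G^\top x)\big|&\le\tfrac14\mathbb E(S_0^\top x)^2\le\tfrac14(\beta^2+m_0d)\|x\|^2,\\
\big|\mathbb Eh(z^\top x)-\mathbb Eh((G+S_0)^\top x)\big|&\le\mathbb E|S_1^\top x|\le k\|x\|\int|r|\,d\nu_1 .
\end{aligned}
$$
The second line uses independence and $\mathbb Eh'(G^\top x)=0$. We also have
$$
\tfrac14x^\top Q_\omega x-\mathbb Ez^\top x=2\beta^2q_\omega(u).
$$
After division by $2\beta^2$, the three errors add up to at most $C(R^4/s+R^2/s+kR/\sqrt s)$. ∎

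Call a probability measure $\mu$ *faithful to $\omega$* if
$$
\|\Sigma_\mu-I\|\le s^{-1/4}\qquad\text{and}\qquad\sup_{\|u\|\le R}|F_\mu(u)-q_\omega(u)|\le s^{-1/4}. \tag{2.5}
$$
For $\mu=\mu_\omega$, both left-hand sides are at most $Ck^4s^{-1/2}$. Define the cones
$$
\mathcal K_{\omega,t}:=\big\{x:\ |x^{(v_i)}|\le\eta\|x\|\ \text{ for }2t+2\le i\le k\big\},\qquad 0\le t\le T.
$$
They increase with $t$. The *cone condition* on an output is $x_T\in\mathcal K_{\omega,T}$.

**Theorem 2.4.** *If $\mu$ is faithful to $\omega$, then $f_\mu$ has a unique minimizer $x^*$, and every $x\in\mathcal K_{\omega,T}$ satisfies*
$$
f_\mu(x)-f_\mu(x^*)>\frac{\|\Sigma_\mu\|\,\|x^*\|^2}{6(4T+5)^2},\qquad \|x-x^*\|^2>\frac18\|x^*\|^2 .
$$

*Proof.* We first study $q:=q_\omega$. By (2.3), its minimizer $u^*$ vanishes off the path and has
$$
u_i^*=\frac{2(k-i)+1}{k+1},\qquad q(u^*)=-1+\frac1{2(k+1)} .
$$
Now impose $u_i=0$ for $i\ge k/2=2T+2$. The constrained minimizer has $u_i=(2k-4i)/(k+1)$ for $i\le k/2$, and its value is $-1+1/(k+1)$. Summing squares gives
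$$
\|u^*\|^2=\frac{(2k+1)(2k+3)}{3(k+1)}<\frac43(k+1),\qquad \sum_{i\ge k/2}(u_i^*)^2=\frac{(k+2)(k+3)}{6(k+1)}>\frac{\|u^*\|^2}8+\frac12 .
$$

Next we locate the minimizer of $F:=F_\mu$. This function is strictly convex because $\Sigma_\mu$ is nonsingular. On the sphere $\|u\|=R$,
$$
q(u)\ge-1+\tfrac\lambda2(R-\|u^*\|)^2\ge\tfrac54,
$$
so $F>0$ there. Since $F(0)=0$, convexity gives $F>0$ outside the sphere too. Thus $F$ has a unique minimizer $\tilde u$, which lies in the ball. By (2.5),
$$
F(\tilde u)\le q(u^*)+s^{-1/4},\qquad \|\tilde u-u^*\|^2\le4s^{-1/4}/\lambda .
$$
In particular, $\|\tilde u\|^2\le1.34(k+1)$.

Let $u:=x/(2\beta)$, which also lies in $\mathcal K_{\omega,T}$. Suppose first that $\|u\|\le R$. Setting $u_i$ to zero for all $i\ge k/2$ moves $u$ by at most $\eta R\sqrt k$, and $q$ is $(R+1)$-Lipschitz on the ball. Consequently,
$$
F(u)-F(\tilde u)\ge\frac1{2(k+1)}-2s^{-1/4}-(R+1)\eta R\sqrt k\ge\frac{0.49}{k+1},
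$$
$$
\|u-\tilde u\|\ge\Big(\frac{\|u^*\|^2}8+\frac12\Big)^{1/2}-\eta R\sqrt k-\|\tilde u-u^*\|>\frac{\|\tilde u\|}{\sqrt8}.
$$
If $\|u\|>R$, then $F(u)-F(\tilde u)>1/2$ and $\|u-\tilde u\|>\|\tilde u\|$. The same two conclusions therefore hold.

Finally, $x^*=2\beta\tilde u$ and $\|\Sigma_\mu\|\le1.01$. Hence
$$
f_\mu(x)-f_\mu(x^*)\ge\frac{0.98\,\beta^2}{k+1},\qquad \|\Sigma_\mu\|\,\|x^*\|^2\le5.42\,\beta^2(k+1).
$$
The claim follows because $0.98/5.42>1/6$ and $k+1=4T+5$. ∎

## 3 Lower Complexity Bound for Randomized Methods of Any Finite Order

### 3.1 Hiding the Unexplored Edges

We will express the effect of an unexplored edge on the oracle as a very small combination of fixed signed measures. The coefficients may depend on the queries, but the measures must not. The following expansion supplies them.

**Lemma 3.1.** *There are signed measures $\kappa_1,\kappa_2,\dots$ on $\mathbb R$, with $\sum_ii\|\kappa_i\|_{(j)}\le C_j$ for every $j$, that have the following property. For each $\tau\ge3$ there are real numbers $c_i$ such that*
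$$
\sum_i|c_i|\le3e^{-\tau/10}\qquad\text{and}\qquad e^{-\tau y^2}=\sum_ic_i\hat\kappa_i(y)\quad\text{for }|y|\ge1 .
$$

*Proof.* For integers $a\ge3$ and $l\ge0$, define $\kappa_{a,l}$ by
$$
\hat\kappa_{a,l}(y):=e^{a/10}\big(1-\chi(2y)\big)\frac{y^{2l}}{l!}e^{-ay^2}
=\frac{e^{a/10}}{2\pi\mathrm i}\oint_{|t|=2}\big(1-\chi(2y)\big)e^{-(a-t)y^2}\frac{dt}{t^{l+1}} .
$$
The function $(1-\chi(2y))e^{-(a-t)y^2}$ vanishes for $|y|\le1/2$. Elsewhere its derivatives of order at most $j+1$ are bounded by
$$
C_j(a|y|)^{j+1}e^{-(a-2)y^2}\le C_ja^{j+1}e^{-(a-3)/4}\,|y|^{j+1}e^{-y^2}.
$$
Its norm in the Sobolev space $H^{j+1}$ is thus at most $C_je^{-a/5}$. Cauchy–Schwarz and Plancherel's identity give
$$
\|\kappa_{a,l}\|_{(j)}\le C_j\|\hat\kappa_{a,l}\|_{H^{j+1}}\le C_j2^{-l}e^{-a/10}.
$$
List these measures by increasing $a+l$. The position of $\kappa_{a,l}$ is at most $(a+l)^2$, so the required sums converge.

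Given $\tau$, let $a$ be a nearest integer and expand $e^{(a-\tau)y^2}$ in its power series. The coefficient of $\hat\kappa_{a,l}$ is $e^{-a/10}(a-\tau)^l$. The absolute values of these coefficients sum to at most $2e^{-a/10}\le3e^{-\tau/10}$. ∎

For a nonempty word $\omega$ with last edge $w$, let $\kappa_i^w$ be the image of $\kappa_i$ under $r\mapsto rw/\theta$. Define
$$
\Gamma_{\omega,m,i}:=\gamma_{m\lambda/M}*\kappa_i^w*\Delta_\omega,\qquad 0\le m<M,\quad i\ge1 .
$$
Each of these measures has total mass zero. By Lemma 2.2 and submultiplicativity,
$$
\|\Gamma_{\omega,m,i}\|_{(j)}\le C_jn^{4j}\|\kappa_i\|_{(j)}. \tag{3.1}
$$

**Lemma 3.2.** *Let $\omega$ be a nonempty word with last edge $w$. Let $X$ be a set of at most $T$ points, each satisfying $|w^\top x|\le\eta\|x\|$. Then there are real numbers $c_{m,i}$ with $\sum_{m,i}|c_{m,i}|\le e^{-s}$ such that*
$$
\mathcal O_{\mu_\omega}(x)-\mathcal O_{\mu_{\omega^-}}(x)=\sum_{m,i}c_{m,i}\,\mathcal O_{\Gamma_{\omega,m,i}}(x)\qquad\text{for all }x\in X .
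$$

*Proof.* For a frequency $u\in\mathbb R^n$, write
$$
y:=w^\top u/\theta,\qquad Z(u):=e^{-\lambda\|u\|^2/(2M)}.
$$
Let $X':=\{x\in X:w^\top x\ne0\}$. For $x\in X'$ put
$$
\tau_x:=\frac{\lambda\theta^2\|x\|^2}{2M(w^\top x)^2}\ \ge\ \tau_*:=\frac{\lambda s^2}{2M}.
$$
This choice makes $Z(u)=e^{-\tau_xy^2}$ on the whole line $\mathbb Rx$. Define a signed measure $\Theta$ by
$$
\hat\Theta(u):=\hat\Delta_\omega(u)\,Z(u)^{M-(p+1)|X'|}\prod_{x\in X'}\big(Z(u)-e^{-\tau_xy^2}\big)^{p+1}. \tag{3.2}
$$
It is a convolution of signed measures with finite moments of all orders.

For every $x\in X$, all derivatives of $\hat\Theta$ of order at most $p$ vanish on $\mathbb Rx$. When $x\in X'$, this follows from the corresponding factor of the product. When $w^\top x=0$, the factor $\hat\Delta_\omega$ vanishes on a neighborhood of $\mathbb Rx$ by Lemma 2.2. Thus, for every monomial $P$ of degree at most $p$,
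$$
\int e^{\mathrm itz^\top x}P(z)\,d\Theta(z)=0\qquad\text{for all }t\in\mathbb R .
$$
The image of $P\,d\Theta$ under $z\mapsto z^\top x$ is therefore the zero measure. It follows that $\mathcal O_\Theta(x)=0$.

Now expand (3.2). The leading term is $Z^M\hat\Delta_\omega=\hat\mu_\omega-\hat\mu_{\omega^-}$. There are fewer than $2^M$ other terms, each of the form
$$
\pm Z^me^{-\tau y^2}\hat\Delta_\omega,\qquad m<M,\quad\tau\ge\tau_* .
$$
Since $\hat\Delta_\omega=0$ for $|y|\le1$, Lemma 3.1 rewrites each such term as a combination of the $\hat\Gamma_{\omega,m,i}$. By (3.1), the corresponding series of measures converge in $\|\cdot\|_{(p)}$. We may therefore apply the oracle term by term. The absolute values of all coefficients sum to at most $3\cdot2^Me^{-\tau_*/10}\le e^{-s}$. ∎

There are at most $W:=2d^kM$ pairs $(\omega,m)$. List the measures $\Gamma_{\omega,m,i}$, over all nonempty words, as $\Gamma_1,\Gamma_2,\dots$ by increasing $i$. The position of $\Gamma_{\omega,m,i}$ is at most $Wi$. By (3.1), we have $\sum_\iota\iota\|\Gamma_\iota\|_{(j)}\le C_jW^2n^{4j}$. Since $\log(W^2n^8)\le Ck\log s$, this yields
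$$
\sum_\iota\iota\|\Gamma_\iota\|_{(p)}<\infty,\qquad \sum_\iota10\,\iota\,\|\Gamma_\iota\|_{(2)}\le e^{s/4}. \tag{3.3}
$$
Take independent standard normal variables $\xi_1,\xi_2,\dots$ and define the random signed measure
$$
\Xi:=e^{-s/2}\sum_\iota\xi_\iota\Gamma_\iota .
$$
The series converges almost surely in $\|\cdot\|_{(p)}$.

**Proposition 3.3.** *Let $\omega$ be a uniformly random word of length $k$, independent of $\Xi$. Any randomized $p$th-order method run on $\mathcal O_{\mu_\omega+\Xi}$ has $x_T\in\mathcal K_{\omega,T}$ with probability at least $0.99$.*

*Proof.* It suffices to treat a fixed seed. For $0\le t\le T$, let $E_t$ be the event that $x_l\in\mathcal K_{\omega,l}$ for all $l<t$ and $x_t\notin\mathcal K_{\omega,t}$. We compare the *true run*, on $\mu_\omega+\Xi$, with the *truncated run*, on $\mu_{\omega[2t]}+\Xi$.

In the truncated run, $x_t$ is independent of $\omega_{2t+1},\dots,\omega_k$. Given $x_t$, each vertex $v_i$ with $i\ge2t+2$ is uniform on its layer of $d^2$ vertices. At most $\eta^{-2}$ vertices $v$ satisfy $|x_t^{(v)}|>\eta\|x_t\|$. Hence
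$$
\mathbb P_{\rm trunc}(E_t)\le\eta^{-2}d^{-2}=s^{-2}. \tag{3.4}
$$

Now fix $\omega$. Suppose that both runs have the same history up to a query $x_l$ with $l<t$, and that $x_0,\dots,x_l\in\mathcal K_{\omega,t-1}$. These points satisfy $|w_i^\top x|\le\eta\|x\|$ for every $i\ge2t+1$. Apply Lemma 3.2 to $\omega[2t+1],\dots,\omega[k]$ and add the resulting identities. We obtain a sequence $c$ with $\sum_\iota|c_\iota|\le ke^{-s/2}$ and the following property: at $x_0,\dots,x_l$, the true oracle with noise $\xi$ equals the truncated oracle with noise $\xi+c$.

Every entry of $\mathcal O_\Xi(x)$ has the form $\sum_\iota\xi_\iota g_\iota$ for a square-summable sequence $g$. Let $H_l$ be the finite-dimensional span of these sequences for $x=x_0,\dots,x_l$, and let $H_{-1}=\{0\}$. Write $P_l$ for the orthogonal projection onto $H_l$. The answers at $x_0,\dots,x_l$ are an injective affine function of $P_l\xi$ in the truncated run. They are the same function of $P_l(\xi+c)$ in the true run.

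Each query depends only on projections of $\xi$ that were observed earlier. By induction on $l$, in either run the component of $\xi$ orthogonal to $H_{l-1}$ is still standard normal given the history. The two conditional laws of the answer at $x_l$ are therefore the images, under one map, of
$$
\mathcal N(0,I)\qquad\text{and}\qquad\mathcal N\big((P_l-P_{l-1})c,\,I\big)
$$
on $H_l\cap H_{l-1}^\perp$. Their total variation distance is at most $\|c\|\le ke^{-s/2}$.

We can thus couple the runs so that, except with probability $Tke^{-s/2}$, they agree until $x_t$ is produced or an earlier iterate leaves $\mathcal K_{\omega,t-1}$. By then $E_t$ is decided. Averaging over $\omega$ and using (3.4), we get
$$
\mathbb P_{\rm true}(x_T\notin\mathcal K_{\omega,T})\le\sum_{t=0}^T\mathbb P_{\rm true}(E_t)\le(T+1)\big(s^{-2}+Tke^{-s/2}\big)\le0.01 .\qquad∎
$$

### 3.2 Finite Datasets

A distribution cannot simply be replaced by a large sample, because a discontinuous method may react to an arbitrarily small change in an exact answer. We avoid this difficulty by adding points at random positions. They give the answers a density.

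**Lemma 3.4.** *Let $\rho\in(0,1)$ be rational, and let $\sigma$ be a positive measure of mass $1-\rho$ with $\|\sigma\|_{(p)}<\infty$. Let $z_1,z_2,\dots$ be independent and uniform in the open unit ball $B$, and put $\pi:=\sum_j2^{-j}\delta_{z_j}$. Suppose that a randomized $p$th-order method run on $\sigma+\rho\pi$ has its output in a Borel set $\mathcal K$ with probability greater than $0.9$.*

*Then there are finitely supported probability measures $\mu_m$ with rational weights, and a probability measure $\pi_0$ on the closed unit ball, such that:*

1. *the method run on any $\mu_m$ has $x_T\in\mathcal K$ with probability greater than $0.9$;*
2. *$\int\varphi\,d\mu_m\to\int\varphi\,d(\sigma+\rho\pi_0)$ for every continuous $\varphi$ with $\varphi(z)=O((1+\|z\|)^p)$.*

*Proof.* We first remove redundant information from the answers. The $T$ answers contain $D:=T(1+n+\dots+n^p)$ entries. Each entry is the integral of a real analytic function of $z$. Read the entries in order, and keep one only if its integrand is linearly independent of the constant $1$ and the integrands already kept. For a probability measure, the other entries are determined by earlier ones. At the end, continue with the functions $\cos(jz^{(v_0)})$, $j=1,2,\dots$, under the same rule, until exactly $D$ integrands have been kept.

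Call the vector $y\in\mathbb R^D$ of their integrals the *record*. For a fixed seed, the record determines $x_T$ and the vector $\varphi^y=(\varphi_1^y,\dots,\varphi_D^y)$ of kept integrands. The function $\varphi_i^y$ depends only on $y^{(1)},\dots,y^{(i-1)}$.

For $\vartheta=(z_1,\dots,z_J)\in B^J$, define
$$
\Phi^y(\vartheta):=\rho\sum_{j\le J}2^{-j}\varphi^y(z_j)\in\mathbb R^D .
$$
Call a run *$J$-regular* if the differential of $\Phi^y$ at $\vartheta$ has rank $D$. Here $y$ is the record of the run and is held fixed in the differentiation.

Almost surely the $z_j$ are dense in $B$. A nontrivial combination of the $\varphi_i^y$ is analytic and nonconstant, so its gradient cannot vanish at all the $z_j$. The left kernels of the differentials decrease with $J$ and have trivial intersection. Hence the run is almost surely $J$-regular for all large $J$.

Let $E$ be the event that $x_T\in\mathcal K$ and the run is $J$-regular. Choose $J$ so that $\mathbb P(E)>0.9$. Then fix $z_{J+1},z_{J+2},\dots$ so that this inequality still holds. The measure
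$$
\sigma_\infty:=\sigma+\rho\sum_{j>J}2^{-j}\delta_{z_j}
$$
has rational mass. By the law of large numbers, there are rescaled empirical measures $\sigma_m$ of the same mass that converge to it weakly, together with their $p$th absolute moments. Their integrals then converge for every $\varphi$ as in part 2. For $m\le\infty$, let $\mathbb P_m$ refer to the run on $\sigma_m+\rho\sum_{j\le J}2^{-j}\delta_{z_j}$, with $\vartheta$ uniform on $B^J$.

Fix the seed. The record equals $y$ exactly when
$$
\Phi^y(\vartheta)+\int\varphi^y\,d\sigma_m=y. \tag{3.5}
$$
Let $\mathcal J$ be the $D$-dimensional Jacobian of $\Phi^y$, and let $\mathcal H$ denote Hausdorff measure. Define
$$
\varrho^y(t):=\frac1{\operatorname{vol}(B^J)}\int_{\{\Phi^y=t,\ \mathcal J>0\}}\frac{d\mathcal H^{nJ-D}}{\mathcal J}.
$$
We claim that
$$
\mathbb P_m(E\mid\text{seed})=\int_{\{y:\ x_T\in\mathcal K\}}\varrho^y\Big(y-\int\varphi^y\,d\sigma_m\Big)\,dy. \tag{3.6}
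$$
To see this, put $S_0:=B^J$. Let $S_i$ consist of the points of $S_{i-1}$ where the $i$th equation in (3.5) holds and its left side has nonzero gradient along $S_{i-1}$. Once $y^{(1)},\dots,y^{(i-1)}$ are fixed, $S_{i-1}$ is a fixed smooth manifold and that left side is a fixed smooth function. Apply the coarea formula (Federer, 1969) on $S_0,\dots,S_{D-1}$ in turn. The $D$ tangential gradient norms multiply to $\mathcal J$, which gives (3.6).

For fixed $y$, the function $\varrho^y$ is lower semicontinuous. Indeed, insert into its defining integral a continuous cutoff with values in $[0,1]$ and compact support in $\{\mathcal J>0\}$. The result is continuous in $t$ by the implicit function theorem, and $\varrho^y$ is the supremum over all such cutoffs.

Fatou's lemma, applied first in $y$ and then in the seed, now gives
$$
\liminf_{m\to\infty}\mathbb P_m(E)\ge\mathbb P_\infty(E)>0.9 .
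$$
For each large $m$, fix a value $\vartheta_m$ for which the probability over the seed exceeds $0.9$. This defines $\mu_m$. Passing to a subsequence along which $\vartheta_m$ converges gives $\pi_0$ and part 2. ∎

We can now prove the main result.

**Theorem 3.5.** *For all integers $p\ge2$ and $T\ge1$ there is a dimension $n\le(pT)^C$ with the following property. Consider any randomized $p$th-order method on $\mathbb R^n$ that makes $T$ queries to the exact oracle of the average loss, and whose rules do not depend on the sample size. There are $N$, $A\in\mathbb R^{N\times n}$ and $b\in\{-1,1\}^N$ such that (1.1) holds, $f_{A,b}$ has a unique minimizer $x^*$, and (1.2) holds with probability at least $0.9$ over the seed.*

*Proof.* Take $s=(pT)^{C_0}$ and $\rho:=n^{-2}$. By (3.3), the positive measure $e^{-s/2}\sum_\iota10\,\iota\,|\Gamma_\iota|$ has $\|\cdot\|_{(2)}$ norm at most $e^{-s/4}\le\rho$. Add an atom at the origin so that its mass becomes exactly $\rho$, and call the result $\bar\Gamma$. Set
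$$
\sigma:=(1-2\rho)(\mu_\omega+\Xi)+\bar\Gamma .
$$
This measure has mass $1-\rho$. It is positive on the event that $|\xi_\iota|\le10\,\iota$ for all $\iota$. By Chebyshev's inequality, that event has probability at least $0.98$.

Let $\pi$ be as in Lemma 3.4. The measures $\bar\Gamma$ and $\pi$ do not depend on $\omega$ or $\xi$, and the oracle is linear. A run on $\sigma+\rho\pi$ can therefore be simulated by a randomized method that queries $\mu_\omega+\Xi$ and draws $\pi$ itself. By Proposition 3.3, we have $x_T\in\mathcal K_{\omega,T}$ with probability at least $0.99$.

We may thus fix $\omega$, and $\xi$ with $|\xi_\iota|\le10\,\iota$ for all $\iota$, so that the conditional probability of $x_T\in\mathcal K_{\omega,T}$ exceeds $0.9$. Lemma 3.4 provides measures $\mu_m$ with limit $\mu_\infty:=\sigma+\rho\pi_0$.

Part 1 of Lemma 2.2 gives $\|\mu_\omega\|_{(2)}\le Cn$. Hence $\|\mu_\infty-\mu_\omega\|_{(2)}\le C/n$. Since $|\ell'|\le2$, it follows that
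$$
\|\Sigma_{\mu_\infty}-\Sigma_{\mu_\omega}\|\le C/n,\qquad \sup_{\|u\|\le R}|F_{\mu_\infty}(u)-F_{\mu_\omega}(u)|\le CR\sqrt s/n .
$$
So $\mu_\infty$ satisfies (2.5) with strict inequalities. The matrices $\Sigma_{\mu_m}$ converge to $\Sigma_{\mu_\infty}$. The convex functions $F_{\mu_m}$ converge pointwise to $F_{\mu_\infty}$, and hence uniformly on the ball. Therefore $\mu_m$ is faithful to $\omega$ for some $m$.

Write this $\mu_m$ as the uniform distribution on a finite list, with repetitions. For each $z$ in the list, include the two samples $(z,+1)$ and $(-z,-1)$. The resulting dataset has $f_{A,b}=f_{\mu_m}$ and $A^\top A/N=\Sigma_{\mu_m}$. Faithfulness gives (1.1), and Theorem 2.4 gives (1.2). ∎

The limit in Lemma 3.4 is the only step that leaves $N$ uncontrolled. It can be avoided if the oracle has a small error. Call an answer at $x$ *$\varepsilon$-accurate* if its function value is within $\varepsilon(1+\|x\|)$ of the true value and each derivative entry is within $\varepsilon$ of the true entry. An $\varepsilon$-accurate oracle is a fixed function of $x$ that always returns such an answer.

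**Theorem 3.6.** *Let $p\ge2$, $T\ge1$ and $0<\varepsilon<1$. There is a dimension $n\le C_p(T\log(3/\varepsilon))^C$ such that the following holds for every $N\ge C_pn^{6p}/\varepsilon^2$. There is a random dataset of size $N$, with an $\varepsilon$-accurate oracle for its average loss, on which every randomized $p$th-order method satisfies (1.1) and (1.2) with probability at least $0.9$. The probability is over the instance and the seed, and the method may depend on $N$.*

*Proof.* Let $s$ be the least integer that is at least $(pT)^{C_0}$, $2\log(2/\varepsilon)$ and a sufficiently large constant depending on $p$. Draw a uniform word $\omega$ of length $k$, and then independent samples $z_1,\dots,z_N$ from $\mu_\omega$. Choose any labels and set $a_i:=b^{(i)}z_i$. Let $\mu$ be the empirical distribution of the $z_i$.

For a word $\omega$ of any length, let $i(x)$ be the largest $i\le|\omega|$ with $|w_i^\top x|>\eta\|x\|$, or $0$ if there is none. Define
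$$
\mathcal O_\omega^\circ(x):=\mathcal O_{\mu_{\omega[i(x)]}}(x).
$$
Apply Lemma 3.2 with $X=\{x\}$ to each prefix longer than $i(x)$, and use (3.1). This shows that $\mathcal O_\omega^\circ$ is $(\varepsilon/2)$-accurate for $\mu_\omega$, because $C_pkn^{4p}e^{-s}\le e^{-s/2}\le\varepsilon/2$. Our oracle returns $\mathcal O_\omega^\circ(x)$ when that answer is $\varepsilon$-accurate for $\mu$, and returns the exact answer otherwise.

Consider first the run that always receives $\mathcal O_\omega^\circ$. On $\mathcal K_{\omega,t-1}$ we have $\mathcal O_\omega^\circ=\mathcal O_{\omega[2t]}^\circ$. The counting argument for (3.4) therefore gives
$$
\mathbb P(x_T\notin\mathcal K_{\omega,T})\le(T+1)s^{-2}.
$$
Given $\omega$, this run is independent of the sample. It reads at most $2Tn^p$ entries. By Lemma 2.2, the empirical version of each entry has variance at most $C_pn^{4p}/N$, with an extra factor $(1+\|x\|)^2$ for function values. By Chebyshev's inequality, the actual run differs from this one with probability at most $C_pTn^{5p}/(N\varepsilon^2)\le0.01$.

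It remains to check faithfulness. The fourth moment bound in Lemma 2.2 gives
$$
\mathbb E\|\Sigma_\mu-\Sigma_{\mu_\omega}\|\le Cn^4/\sqrt N .
$$
Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the $2$-Lipschitz function $\ell-\ell(0)$. With independent random signs $\epsilon_i$, this gives
$$
\mathbb E\sup_{\|u\|\le R}|F_\mu(u)-F_{\mu_\omega}(u)|\le\frac{CR}{\beta}\,\mathbb E\Big\|\frac1N\sum_i\epsilon_iz_i\Big\|\le CR\sqrt{sn/N}.
$$
Since $N\ge n^{12}$, Markov's inequality shows that $\mu$ is faithful to $\omega$ with probability at least $0.99$. Theorem 2.4 completes the proof. ∎

## 4 Concluding Remarks

For the average logistic loss, the $1/T^2$ lower bound of Ouyang and Squires survives randomization, exact derivatives of any finite order, and nearly whitened features, all at once. The restriction to finite order is necessary, since the full Taylor series at one point determines an analytic loss.

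The datasets of Theorem 3.5 consist of pairs $(z,+1)$ and $(-z,-1)$. If an intercept is added, the loss is even and convex in it, so a zero intercept is optimal, as in their construction. The theorem also applies to the unnormalized loss for any method whose iterates are unchanged when the objective is multiplied by a positive constant.

Two questions remain open. We have not treated methods that have both exact answers and knowledge of $N$. Our dimension is also a polynomial of large degree in $T$, whereas a linear dimension suffices against deterministic first-order methods.

## References

N. Agarwal and E. Hazan. Lower bounds for higher-order convex optimization. *COLT*, 2018.

Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 178, 2019.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

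Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

J. P. Contreras, C. Guzmán, and D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

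A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.

U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. S. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Ouyang and T. Squires. Some worst-case datasets of deterministic first-order methods for solving binary logistic regression. arXiv:1908.04091, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
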